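# Identifying Sums of Ridge Functions from Few Lines

Claude

*Autonomous unpublished manuscript*

Let $f(x)=\sum_{i=1}^m g_i(a^i\cdot x)$, $x\in\mathbb R^n$, where both the directions $a^i$ and the continuous functions $g_i$ are unknown. Buhmann and Pinkus recovered the directions from mixed derivatives of $f$ of order $2m-1$. We show that the values of $f$ on $2m+n-1$ randomly placed parallel lines identify the $a^i$ and the $g_i$. If no $g_i$ is a polynomial, then $m+n$ parallel lines suffice, and $m+n-2$ in general do not. We also find $4mn+2$ fixed lines which determine every such sum.

## 1. INTRODUCTION

Let $n\ge2$. A function on $\mathbb R^n$ of the form $g(a\cdot x)$, where $a\ne0$, is called a ridge function with *direction* $a$ and *profile* $g$. Sums of ridge functions occur as superpositions of plane waves, as projection pursuit models, and as neural networks with one hidden layer; see Pinkus [9]. We consider the set $\mathcal R_m$ of all functions

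$$f(x)=\sum_{i=1}^m g_i(a^i\cdot x),\qquad a^i\in\mathbb R^n\setminus\{0\},\quad g_i\in C(\mathbb R).\tag{1.1}$$

How much of $f$ must be seen in order to identify its directions and profiles?

Buhmann and Pinkus [3, Section 4] solved the identification problem when $f$ is available everywhere. They assume that the directions are pairwise linearly independent, that each $g_i$ is $C^{2m-1}$ near $0$, and that $g_i^{(2m-1)}(0)\ne0$. They find the directions from the derivatives of order $2m-1$ in $n$ suitably chosen planes. By polarization, these amount to derivatives along about $2mn$ lines. Further mixed derivatives give the profiles, up to polynomials of degree $m-2$. They note that the smoothness assumption can be relaxed by convolution, which calls for values of $f$ off these lines.

Later work has concentrated on approximate recovery. Fornasier, Vybíral, and Daubechies [5] use second derivatives when the directions are linearly independent. Liu [8] gives a polynomial time algorithm, using noisy point values, for Lipschitz profiles and separated directions. For known directions, interpolation on lines was studied by Ismailov and Pinkus [7], and uniqueness from lines for solutions of a known differential equation is the theme of Heisenberg uniqueness pairs [6]. Data on parallel lines may be viewed as the records of an array of sensors. In that setting Wax and Ziskind [12] gave conditions for the unique localization of narrowband sources. We know of no earlier result showing that finitely many lines suffice when the directions are unknown and the profiles are arbitrary continuous functions.

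Although there are $m(n-1)$ unknowns in the directions, the number of lines needed is only of order $m+n$. In Section 3 we prove that $2m+n-1$ parallel lines suffice, provided no profile is a polynomial of degree at most $2m-2$. This hypothesis is implied by that of [3], and the degree in it cannot be lowered. For nonpolynomial profiles $m+n$ lines suffice. That number is within one of the minimum for parallel lines, and within a factor of three of the minimum for arbitrary lines. In Section 4 we drop all hypotheses and ask for one set of lines that serves the whole of $\mathcal R_m$. Here $4mn+2$ lines suffice, and the order $mn$ is correct when $m$ is bounded by a power of $n$.

All these results concern exact data. We make no claim about numerical stability.

## 2. UNIQUENESS AND MEAN PERIODICITY

Let $\Pi_k$ denote the univariate polynomials of degree at most $k$, with $\Pi_{-1}=\{0\}$. We first recall the extent to which a representation is unique.

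**PROPOSITION 1** (Buhmann and Pinkus [3, Proposition 1]). *If the sum (1.1) vanishes identically and the $a^i$ are pairwise linearly independent, then every $g_i$ lies in $\Pi_{m-2}$.*

Accordingly, we say that a subset of $\mathbb R^n$ *identifies* the sum (1.1) if the following holds. Whenever

$$h(x)=\sum_{k=1}^m h_k(b^k\cdot x),\qquad b^k\ne0,\quad h_k\in C(\mathbb R),\tag{2.1}$$

agrees with $f$ on that set, its terms can be renumbered so that $b^i=c_ia^i$ and $h_i(c_i\,\cdot)-g_i\in\Pi_{m-2}$ for some scalars $c_i$.

For a compactly supported complex measure $\mu$ on $\mathbb R$, put

$$(\mu F)(t)=\int F(t+\tau)\,d\mu(\tau),\qquad \hat\mu(s)=\int e^{s\tau}\,d\mu(\tau),\quad s\in\mathbb C.$$

These operators commute. Their *symbols* $\hat\mu$ are entire and multiply under composition, so a product of nonzero operators is nonzero. We write $T_\delta F=F(\cdot+\delta)$, and let $\mathcal T$ be the integral domain of finite real linear combinations of the $T_\delta$, $\delta\in\mathbb R$.

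A continuous function $F$ is *mean periodic* if $\mu F=0$ for some $\mu\ne0$. The mean periodic functions form a translation invariant linear space containing the polynomials. If $\mu\ne0$ and $\mu F$ is mean periodic, then so is $F$. The *spectrum* $\operatorname{sp}F$ is the set of common zeros of the symbols of all measures annihilating $F$. It is countable when $F$ is mean periodic, and $\operatorname{sp}F(\lambda\,\cdot)=\lambda\operatorname{sp}F$ for real $\lambda\neq0$.

**THEOREM 2** (Schwartz [10]). *A mean periodic function $F$ is a locally uniform limit of linear combinations of those functions $t^ke^{st}$ which are annihilated by every measure that annihilates $F$.*

A measure annihilates $t^ke^{st}$ only if its symbol has a zero of order greater than $k$ at $s$. Hence a function with finite spectrum $S$ has the form $\sum_{s\in S}p_s(t)e^{st}$ with polynomials $p_s$. In particular, a mean periodic function which is not a polynomial has a nonzero point in its spectrum. We also obtain the following.

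**LEMMA 3.** *Let $F_1,\dots,F_q\in C(\mathbb R)$ satisfy finitely many equations $\sum_i\mu_{ji}F_i=0$, with $\mu_{ji}\in\mathcal T$. If the matrix $(\hat\mu_{ji}(s))$ has rank $q$ for all $s$ outside a finite set $S$, then each $F_i$ has the form $\sum_{s\in S}p_s(t)e^{st}$.*

*Proof.* By Cramer's rule, every $q\times q$ minor of $(\mu_{ji})$ annihilates every $F_i$. Thus $\operatorname{sp}F_i\subset S$. ∎

We shall meet three kinds of profiles: those which are not mean periodic, those which are mean periodic but not polynomials, and polynomials. The next three lemmas treat them in turn. For $\mu=\sum c_\delta T_\delta\in\mathcal T$ and $Z\subset\mathbb R$, let $\mu^Z=\sum_{\delta\in Z}c_\delta T_\delta$.

**LEMMA 4.** *Given $g_1,\dots,g_q\in C(\mathbb R)$, there is a finite set $C_0\subset\mathbb R$ with the following property. If $\mu_i\in\mathcal T$ and $\sum_i\mu_ig_i$ is mean periodic, then $\sum_i\mu_i^Zg_i$ is mean periodic for every coset $Z$ of every subgroup of $\mathbb R$ containing $C_0$.*

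*Proof.* The vectors $(\mu_i)\in\mathcal T^q$ for which $\sum\mu_ig_i$ is mean periodic form a $\mathcal T$-module $Y$. A vector of $\mathcal T^q$ belongs to $Y$ as soon as its product with some nonzero element of $\mathcal T$ does. Hence $Y=\mathcal KY\cap\mathcal T^q$, where $\mathcal K$ is the field of fractions of $\mathcal T$.

The subspace $\mathcal KY$ of $\mathcal K^q$ is defined by finitely many equations $\sum_i\eta_{ki}\mu_i=0$, and we may take $\eta_{ki}\in\mathcal T$. Let $C_0$ be the set of shifts occurring in the $\eta_{ki}$. Then $\sum_i\eta_{ki}\mu_i^Z=(\sum_i\eta_{ki}\mu_i)^Z$, and the result follows. ∎

**LEMMA 5.** *Let $g_1,\dots,g_q\in C(\mathbb R)$, and let $s\ne0$ belong to $\operatorname{sp}g_1$ but not to $\operatorname{sp}g_l$ for any $l>1$. If $\mu_i\in\mathcal T$ and $\sum_i\mu_ig_i$ is a polynomial, then $\hat\mu_1(s)=0$.*

*Proof.* For $l>1$ choose $\eta_l$ with $\eta_lg_l=0$ and $\hat\eta_l(s)\ne0$. Choose $\delta$ with $e^{s\delta}\ne1$. For large $K$, the operator $(T_\delta-T_0)^K\eta_2\cdots\eta_q\mu_1$ annihilates $g_1$, so its symbol vanishes at $s$. ∎

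**LEMMA 6.** *Let $p_1,\dots,p_q$ be polynomials with degrees $d_i\ge q$ and leading coefficients $c_i$. Assume that $\sum_{i\in B}c_i\ne0$ for every nonempty set $B$ on which $d_i$ is constant. Then, for any polynomial $\Phi$, the identity*

$$\sum_{i=1}^q p_i(t+\gamma_i)=\Phi(t)$$

*holds for only finitely many $\gamma\in\mathbb C^q$.*

*Proof.* A bounded algebraic subset of $\mathbb C^q$ is finite, so it suffices to rule out an unbounded sequence of solutions. Given such a sequence, we pass freely to subsequences. Partition the indices into sets $B_0,B_1,\dots,B_L$, where $L\ge1$ and only $B_0$ may be empty, so that $\gamma_i$ is bounded for $i\in B_0$ and

$$\gamma_i/R_l\to\xi_i\ne0\quad(i\in B_l,\ l\ge1).$$

Here the $R_l$ are positive scales with $R_1\to\infty$ and $R_{l+1}/R_l\to\infty$.

Let $e_l=\max_{i\in B_l}d_i$. For $l\ge1$ and $0\le j<q$,

$$\sum_{i\in B_l}p_i^{(j)}(\gamma_i)=R_l^{e_l-j}\big(A_{l,j}+o(1)\big),\qquad A_{l,j}=\frac{e_l!}{(e_l-j)!}\sum_{i\in B_l,\ d_i=e_l}c_i\xi_i^{e_l-j}.\tag{2.2}$$

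On collecting equal $\xi_i$, the last sum has at most $|B_l|$ distinct nonzero nodes, all with nonzero weights. By the Vandermonde determinant, $A_{l,j}$ cannot vanish for $|B_l|$ consecutive values of $j$.

Let $S_{l,j}$ be the sum of $p_i^{(j)}(\gamma_i)$ over $i\in B_0\cup\dots\cup B_l$. We claim that for each $l\ge1$ there is a $j_l$, with $q-|B_1|-\dots-|B_l|\le j_l<q$, such that

$$|S_{l,j_l}|\to\infty,\qquad S_{l,j}=O\big(|S_{l,j_l}|R_l^{j_l-j}\big)\quad(0\le j\le j_l).\tag{2.3}$$

For $l=1$, take any $j_1$ in this range with $A_{1,j_1}\ne0$. For $l>1$, put $k=j_{l-1}$ and $\rho=R_l^{e_l-k}$. We may assume that one of two cases occurs.

If $\rho=o(|S_{l-1,k}|)$, then $S_{l,k}/S_{l-1,k}\to1$. By (2.2) and the induction hypothesis, (2.3) holds with $j_l=k$.

If $S_{l-1,k}=O(\rho)$, then for $j<k$ we have $S_{l-1,j}=O(\rho R_{l-1}^{k-j})=o(R_l^{e_l-j})$, and so $S_{l,j}=R_l^{e_l-j}(A_{l,j}+o(1))$. As $k\ge|B_l|$, we can choose $j_l\in\{k-|B_l|,\dots,k-1\}$ with $A_{l,j_l}\ne0$. Again (2.3) holds.

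This proves the claim. But $S_{L,j}=\Phi^{(j)}(0)$ is constant, a contradiction. ∎

## 3. $\mathcal R_m$ ON PARALLEL LINES

Consider first a single ridge function $g(a\cdot x)$, normalized by $a\cdot u=1$. Its restriction to the line $y+w+\mathbb Ru$ is the translate by $a\cdot w$ of its restriction to $y+\mathbb Ru$. If $g$ is not periodic, $n$ such lines therefore give $a$. If $g$ is periodic and nonconstant, they leave countably many candidates, and one further line in general position selects the right one.

For $m>1$ the terms must also be separated. To this end we place some of the lines in arithmetic progression, as in Prony's method. A progression followed by a few samples for each remaining coordinate is also the pattern used by Cuyt and Lee [4] for exponential sums. Our lines are

$$y+jv+\mathbb Ru\quad(j=0,\dots,\ell),\qquad y+w^\nu+\mathbb Ru\quad(\nu=1,\dots,n-1).\tag{3.1}$$

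**THEOREM 7.** *Let $f$ have the form (1.1), with pairwise linearly independent directions. Assume that either*

(a) *no $g_i$ is a polynomial, and $\ell=m$; or*

(b) *no $g_i$ lies in $\Pi_{2m-2}$, and $\ell=2m-1$.*

*Then for almost all $(u,v,y,w^1,\dots,w^{n-1})$, the $\ell+n$ lines (3.1) identify the sum (1.1).*

*Proof.* The set of parameters for which the conclusion fails is the projection of a Borel subset of the Polish space of all parameters and all $(b^k,h_k)_{k=1}^m$. It is therefore Lebesgue measurable. By Fubini's theorem, we may choose $u,v,y,w^1,\dots,w^{n-1}$ in turn, each outside a null set depending on $f$ and the earlier choices.

Let $P$ be the set of $i$ for which $g_i$ is a polynomial, $J$ the set of the other $i$ for which $g_i$ is mean periodic, and $I$ the set of the remaining indices.

*The choice of $u$.* For $i\in J$ fix a nonzero $\sigma_i\in\operatorname{sp}g_i$. For $i\in P$ let $c_it^{d_i}$ be the leading term of $g_i$. We require that all $\lambda_i=a^i\cdot u$ be nonzero, and that

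- $\sum_i q_ia^i/\lambda_i\ne0$ for every nonzero $q\in\mathbb Q^m$;
- $\sigma_i\lambda_i\ne\sigma\lambda_l$ for distinct $i,l\in J$ and every $\sigma\in\operatorname{sp}g_l$;
- $\sum_{i\in B}c_i\lambda_i^{d_i}\ne0$ for every nonempty $B\subset P$ on which $d_i$ is constant.

These are countably many conditions, each asking that a rational function of $u$ not vanish. None of these functions is identically zero. The first has a pole along $a^i\cdot u=0$ if $q_i\ne0$. For the second we use the independence of $a^i$ and $a^l$, and for the third Proposition 1. Thus almost every $u$ will do.

Replace $a^i$ by $a^i/\lambda_i$ and $g_i$ by $g_i(\lambda_i\,\cdot)$. Now $a^i\cdot u=1$, and the $a^i$ are linearly independent over $\mathbb Q$. For $i\in J$, the nonzero point $s_i=\sigma_i\lambda_i$ lies in $\operatorname{sp}g_i$ and in no other $\operatorname{sp}g_l$, $l\in J$. The polynomials $g_i^{(m-1)}$, $i\in P$, have degree at least $m$ and satisfy the hypotheses of Lemma 6, as do their translates.

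*The choice of $v$ and $y$.* Let $C$ be a countable $\mathbb Q$-subspace of $\mathbb R$ which contains the set $C_0$ given by Lemma 4 for $(g_i)_{i\in I}$, and all real $\delta$ such that $e^{s_i\delta}=1$ for some $i\in J$. Put

$$\alpha_i=a^i\cdot v,\qquad\theta_i=a^i\cdot y,\qquad C'=C+\sum_i\mathbb Q\alpha_i,\qquad C''=C'+\sum_i\mathbb Q\theta_i.$$

For almost every $v$, the $\alpha_i$ are linearly independent over $\mathbb Q$ modulo $C$, and $v$ is not parallel to $u$. For almost every $y$, the $\theta_i$ are then distinct modulo $C'$. Fix such $v$ and $y$, and set $G_i=T_{\theta_i}g_i$.

*The choice of the $w^\nu$.* We require that $u,v,w^1,\dots,w^{n-2}$ be a basis of $\mathbb R^n$, and that

$$(a^i-a^l)\cdot w^\nu\notin C''\qquad(i\ne l,\ 1\le\nu\le n-1).\tag{3.2}$$

For almost every $w^{n-1}$, the following two properties hold as well.

(R1) *Suppose that $b\cdot u=1$, that $b\cdot v-\alpha_i\in C$, and that for each $\nu$ there is an $l$ with $(b-a^l)\cdot w^\nu\in C''$. Then $b=a^i$.*

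Indeed, the conditions not involving $w^{n-1}$ confine $b$ to a countable set. For almost every $w^{n-1}$, we have $(b-a^l)\cdot w^{n-1}\notin C''$ whenever $b$ is in this set and $b\ne a^l$. Thus $b=a^l$ for some $l$, and $\alpha_l-\alpha_i\in C$ gives $l=i$.

(R2) *Suppose that $b^i\cdot u=1$ and $b^i\cdot v=\alpha_i$ for $i\in P$, and that the polynomial*

$$E(x)=\sum_{i\in P}\Big[G_i^{(m-1)}(b^i\cdot x)-G_i^{(m-1)}(a^i\cdot x)\Big]$$

*vanishes on every line $w^\nu+\mathbb Ru$. Then $b^i=a^i$ for all $i\in P$.*

By Lemma 6, the conditions not involving $w^{n-1}$ confine $(b^i)_{i\in P}$ to a finite set. It therefore suffices to show that $E\not\equiv0$ when $(b^i)\ne(a^i)$, for then $E(w^{n-1})\ne0$ for almost every $w^{n-1}$. Now

$$\nabla E(tu+\tau v)=\sum_{i\in P}(b^i-a^i)\,G_i^{(m)}(t+\tau\alpha_i).$$

The $\alpha_i$ are distinct and $\deg G_i^{(m)}\ge m-1$. By Proposition 1, this vanishes identically only if $b^i=a^i$ for all $i\in P$.

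The lines are now fixed. Let $h$, given by (2.1), agree with $f$ on them. After renumbering and rescaling, $b^k\cdot u=1$ for $k\le r$ and $b^k\cdot u=0$ for $k>r$. For $k\le r$ put $\beta_k=b^k\cdot v$ and $H_k=T_{b^k\cdot y}h_k$. The data are

$$\varphi_j(t)=f(y+jv+tu),\qquad\psi_\nu(t)=f(y+w^\nu+tu).$$

For a polynomial $Q(X)=\sum_jq_jX^j$ of degree at most $\ell$ with coefficients in $\mathcal T$, write $Q[\varphi]=\sum_jq_j\varphi_j$. Then

$$Q[\varphi]=\sum_{i=1}^mQ(T_{\alpha_i})G_i=\sum_{k=1}^rQ(T_{\beta_k})H_k+\text{const},\tag{3.3}$$

and the constant is zero if $r=m$.

*Step 1: we have $r=m$ and, after renumbering,*

$$\beta_i=\alpha_i\quad(i\in I\cup P),\qquad e^{s_i\beta_i}=e^{s_i\alpha_i}\quad(i\in J).\tag{3.4}$$

Take $Q(X)=\prod_{k\le r}(X-T_{\beta_k})$ and $\mu_i=T_{\theta_i}Q(T_{\alpha_i})$. By (3.3), $\sum_i\mu_ig_i$ is constant, so $\sum_{i\in I}\mu_ig_i$ is mean periodic.

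Give the $\mathbb Q$-vector space $\mathbb R/C'$ a translation invariant total order, and denote the coset of $\delta$ by $[\delta]$. For nonzero $\mu\in\mathcal T$, call the largest coset $Z$ with $\mu^Z\ne0$ the *top* of $\mu$. Since $\mathcal T$ is an integral domain, tops add under multiplication. As $[\alpha_i]=0$, the top of a nonzero $\mu_i$ is

$$[\theta_i]+\sum_{k\le r}\max\{0,[\beta_k]\}.$$

These cosets are different for different $i$. Suppose that some $\mu_i$, $i\in I$, is nonzero, and take the one with the largest top $Z$. Lemma 4 shows that $\mu_i^Zg_i$ is mean periodic, contrary to $i\in I$. Hence $\mu_i=0$ for every $i\in I$, which means that $\alpha_i$ is one of the $\beta_k$.

It follows that $\sum_{i\in J}\mu_ig_i$ is a polynomial. For $i\in J$, Lemma 5 gives $\hat\mu_i(s_i)=0$, that is, $e^{s_i\alpha_i}=e^{s_i\beta_k}$ for some $k$.

If $i\in P$, we are in case (b), and may apply (3.3) to $Q_i(X)=Q(X)\prod_{l\ne i}(X-T_{\alpha_l})$. Thus $Q_i(T_{\alpha_i})G_i$ is constant, and is zero if $r=m$. If $\alpha_i$ were none of the $\beta_k$, this function would be a nonzero polynomial of exact degree $d_i-(r+m-1)\ge m-r$, which is impossible.

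We have assigned to each $i$ a $k\le r$ with $\beta_k-\alpha_i\in C$. The assignment is injective because the $\alpha_i$ are distinct modulo $C$. This proves Step 1.

*Step 2: $b^i=a^i$ for $i\in I\cup J$.* Let $V=\prod_{k<l}(T_{\beta_k}-T_{\beta_l})$. The $\beta_k$ are distinct modulo $C$, so $V\ne0$ and $\hat V(s_i)\ne0$ for $i\in J$. The multiples

$$\Lambda_k(X)=V\prod_{l\ne k}\frac{X-T_{\beta_l}}{T_{\beta_k}-T_{\beta_l}}$$

of the Lagrange polynomials have coefficients in $\mathcal T$. By (3.3), $\Lambda_k[\varphi]=VH_k$. Since $\psi_\nu=\sum_kT_{b^k\cdot w^\nu}H_k$, we get

$$V\psi_\nu=\sum_{k=1}^mT_{b^k\cdot w^\nu}\Lambda_k[\varphi].\tag{3.5}$$

Write $w=w^\nu$ and express the data through the $G_i$. Then (3.5) becomes

$$\sum_{i=1}^m\eta_iG_i=0,\qquad\eta_i=VT_{a^i\cdot w}-\sum_kT_{b^k\cdot w}\Lambda_k(T_{\alpha_i}).$$

By (3.4),

$$\eta_i=V(T_{a^i\cdot w}-T_{b^i\cdot w})\quad(i\in I),\qquad\hat\eta_i(s_i)=\hat V(s_i)\big(e^{s_ia^i\cdot w}-e^{s_ib^i\cdot w}\big)\quad(i\in J).$$

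In particular,

$$\sum_{i\in I}\big(T_{\theta_i+a^i\cdot w}-T_{\theta_i+b^i\cdot w}\big)g_i$$

is mean periodic. The $|I|$ cosets $\theta_l+a^l\cdot w+C$, $l\in I$, are distinct by (3.2). Each must contain one of the $|I|$ numbers $\theta_i+b^i\cdot w$, $i\in I$, since otherwise Lemma 4 would make $g_l$ mean periodic. By counting, each of these numbers lies in one of these cosets. So for each $i\in I$ and each $\nu$ there is an $l$ with $(b^i-a^l)\cdot w^\nu\in C''$. By (R1), $b^i=a^i$ for $i\in I$.

Now $\eta_i=0$ for $i\in I$, and so $\sum_{i\in J}\eta_iG_i$ is a polynomial. For $i\in J$, Lemma 5 gives $(b^i-a^i)\cdot w^\nu\in C$ for every $\nu$. Again (R1) gives $b^i=a^i$.

*Step 3: $b^i=a^i$ for $i\in P$.* We now know that $\beta_i=\alpha_i$ for every $i$. The differences $F_i=H_i-G_i$ therefore satisfy

$$\sum_{i=1}^mT_{j\alpha_i}F_i=0\qquad(j=0,\dots,m-1).\tag{3.6}$$

Applying (3.3) to $\prod_{l\ne i}(X-T_{\alpha_l})$, we also have

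$$\prod_{l\ne i}(T_{\alpha_i}-T_{\alpha_l})F_i=0.\tag{3.7}$$

For $w=w^\nu$, agreement on $y+w+\mathbb Ru$ says that

$$\sum_{i=1}^mT_{b^i\cdot w}F_i=\sum_{i\in P}(T_{a^i\cdot w}-T_{b^i\cdot w})G_i.\tag{3.8}$$

Call the polynomial on the right $R$. Let $W$ be the product, over all $k<l$, of the operators $F\mapsto\int_{\alpha_l}^{\alpha_k}F(\cdot+\tau)\,d\tau$. Differentiation turns such a factor into $T_{\alpha_k}-T_{\alpha_l}$, so (3.7) gives $(WF_i)^{(m-1)}=0$ for every $i$. By (3.8), $(WR)^{(m-1)}=0$. Since $W$ preserves the degree of a polynomial, $R^{(m-1)}=0$. But $R^{(m-1)}(t)=-E(w+tu)$, and (R2) applies.

*Step 4: $F_i\in\Pi_{m-2}$ for all $i$.* Equation (3.8) now gives $\sum_iT_{a^i\cdot w^1}F_i=0$. Adjoin this to (3.6), and consider the matrix of symbols at a point $s\ne0$. Its first $m$ rows form the Vandermonde matrix with nodes $e^{s\alpha_i}$.

If two nodes coincide, then $s(\alpha_k-\alpha_l)$ is a nonzero integer multiple of $2\pi\sqrt{-1}$. As the $\alpha_i$ are independent over $\mathbb Q$, this happens for at most one pair $\{k,l\}$. The kernel of the Vandermonde matrix is then spanned by the difference of the $k$th and $l$th unit vectors. If the last row annihilated this vector, $(a^k-a^l)\cdot w^1$ would be a rational multiple of $\alpha_k-\alpha_l$, contrary to (3.2).

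The rank is thus $m$ for every $s\ne0$. By Lemma 3 each $F_i$ is a polynomial, and by (3.7) it lies in $\Pi_{m-2}$. Since $F_i=T_{\theta_i}(h_i-g_i)$, the theorem follows. ∎

*Remark.* The proof eliminates the profiles from the problem. In case (a), Steps 1 and 2 show that the directions, normalized by $b^k\cdot u=1$, are up to order the only solution of (3.5) together with

$$\Big(\prod_{k=1}^m(X-T_{b^k\cdot v})\Big)[\varphi]=0.$$

These equations involve only finitely many translates of the data. They take the place of the determinant equation in [3, Theorem 5]. The profiles are then found, modulo $\Pi_{m-2}$, from a linear system of difference equations.

*Remark.* An upper bound on $m$ is enough. The lines designed for the upper bound contain those designed for $m$, and no sum of fewer than $m$ terms fits the data, since zero profiles are allowed in (2.1). So the shortest sum that fits the data has the correct directions and profiles.

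*Remark.* In (b) one cannot replace $\Pi_{2m-2}$ by $\Pi_{2m-3}$, even if $f$ is known everywhere. The $2m$ functions $(x_1+kx_2)^{2m-2}$, $k=1,\dots,2m$, satisfy a linear relation with no zero coefficient. Moving $m$ of its terms to the other side gives one function with two disjoint sets of directions.

Theorem 7 leaves open the possibility that $h-f$ is a nonzero polynomial. This is easily removed.

**COROLLARY 8.** *In Theorem 7, use $\max\{n-1,m-2\}$ vectors $w^\nu$. Then, for almost every choice of the parameters, $f$ is the only member of $\mathcal R_m$ with the given values on the lines. In particular, no further lines are needed when $m\le n+1$.*

*Proof.* By Theorem 7, $h-f$ lies in the space $U$ of sums $\sum_ip_i(a^i\cdot x)$ with $p_i\in\Pi_{m-2}$. The derivative $D_u$ in the direction $u$ maps $U$ onto a subspace of codimension at most $m$, so its kernel $U_0$ has dimension at most $m$. There are at least $m$ points among $y,y+v,y+w^1,y+w^2,\dots$, and they vary independently. For almost every choice, therefore, no nonzero element of $U_0$ vanishes at all of them. If $h\ne f$, the last nonzero derivative $D_u^k(h-f)$, $k\ge0$, would be such an element. ∎

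We next show that the number of lines in Theorem 7 cannot be much reduced.

**PROPOSITION 9.** (i) *If $N$ lines, parallel or not, identify a sum (1.1) with pairwise linearly independent directions, then $N\ge\max\{m,(n+1)/2\}$.*

(ii) *Given any $N\le m+n-2$ parallel lines, for almost all $(a^1,\dots,a^m)$ they fail to identify $\sum_ie^{a^i\cdot x}$.*

*Proof.* (i) The $m$-tuples with $p_i\in\operatorname{span}\{t^{m-1},\dots,t^K\}$ form a space of dimension $m(K-m+2)$. The vanishing of $\sum p_i(a^i\cdot x)$ on the lines imposes at most $N(K+1)$ linear conditions. If $N<m$ and $K$ is large, there is a nonzero solution, which we may add to the profiles.

If $2N\le n$, the lines lie in a hyperplane $e\cdot x=c$. When $e$ is parallel to $a^1$, take $e=a^1$ and add $(t-c)^m$ to $g_1$. Otherwise replace the first term by $g_1(a^1\cdot x+\varepsilon(e\cdot x-c))$, with a small $\varepsilon\ne0$. Neither change affects the data.

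(ii) Let the lines be $y^j+\mathbb Ru$. We may assume that the $a^i$ are pairwise independent and that all $\lambda_i=a^i\cdot u$ are nonzero. Fix $a^2,\dots,a^m$ and $\lambda_1$, and consider

$$h_{a,c}(x)=c_1e^{a\cdot x}+\sum_{k=2}^mc_ke^{(\lambda_1/\lambda_k)a^k\cdot x},\qquad a\cdot u=\lambda_1,\quad c\in\mathbb R^m.$$

Since $h_{a,c}(x+tu)=e^{\lambda_1t}h_{a,c}(x)$, its values on the lines are determined by the vector $(h_{a,c}(y^j))\in\mathbb R^N$. This vector depends analytically on $m+n-1>N$ parameters, and for $c_1\ne0$ the rank of its differential does not depend on $c$.

Put $c^0=(1,0,\dots,0)$. For almost every $a^1$ with $a^1\cdot u=\lambda_1$, the rank attains its maximum at $(a^1,c^0)$. By the constant rank theorem, there are other points $(a,c)$, arbitrarily close to this one, giving the same vector. Replacing $e^{a^1\cdot x}$ by $h_{a,c}$ preserves both the data and membership in $\mathcal R_m$. It either changes a direction or changes a profile by a nonzero exponential. Fubini's theorem completes the proof. ∎

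By (i), for every $f$ covered by Theorem 7, the number of lines used is less than three times the minimum in case (a), and less than four times the minimum in case (b). By (ii) and Fubini's theorem, no random choice of $m+n-2$ parallel lines can replace (3.1) in case (a). We do not know whether $m+n-1$ parallel lines can suffice when $m\ge2$.

## 4. $\mathcal R_m$ ON FIXED LINES

The exceptional set in Theorem 7 depends on $f$, as does the choice of planes in [3]. We now look for lines which work for all $f$ at once.

**THEOREM 10.** *There is a set of at most $4mn+2$ lines in $\mathbb R^n$ such that any two members of $\mathcal R_m$ which agree on these lines are equal.*

By Proposition 1, these lines then identify every sum (1.1) with pairwise independent directions and no profile in $\Pi_{2m-2}$.

We use a dimension count of the kind found in Sontag [11] and in Amir, Gortler, Avni, Ravina, and Dym [2]. Let $\Theta$ be a smooth manifold of dimension $r$. Suppose that we are given finitely many smooth complex functions $\Psi(\theta,x)$, each defined on an open subset of $\Theta\times\mathbb R^d$ and real analytic in $x$. Call $(\theta,x)$ *exceptional* if one of the functions $\Psi(\theta,\cdot)$ is defined and vanishes at $x$, but does not vanish throughout any neighbourhood of $x$.

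**LEMMA 11.** *For almost all $(x^0,\dots,x^r)\in(\mathbb R^d)^{r+1}$, there is no $\theta$ for which all the pairs $(\theta,x^j)$ are exceptional.*

*Proof.* At an exceptional point, one of the functions has a zero of finite order in $x$. The point therefore lies in one of the countably many sets $\{\chi=0,\ \nabla_x\chi\ne0\}$, where $\chi$ is the real or imaginary part of an $x$-derivative, possibly of order zero, of some $\Psi$.

Prescribe one such set for each $j$. The tuples $(\theta,x^0,\dots,x^r)$ with $(\theta,x^j)$ in the prescribed sets form a manifold of dimension $r+(r+1)(d-1)<(r+1)d$. Its projection to $(\mathbb R^d)^{r+1}$ has measure zero. ∎

*Proof of Theorem 10.* Put $M=2m$. For unit vectors $a^1,\dots,a^M$, for $s\in\mathbb C$, $c\in\mathbb C^M\setminus\{0\}$, and $\epsilon\in\{0,1\}$, let

$$\Psi(x)=\sum_{i=1}^Mc_i\,|a^i\cdot x|^s\operatorname{sgn}(a^i\cdot x)^\epsilon,$$

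defined off the hyperplanes $a^i\cdot x=0$. If we fix $\epsilon$ and normalize one $c_i$ to be $1$, there are $M(n-1)+2+2(M-1)=M(n+1)$ real parameters. For each of these finitely many choices, apply Lemma 11 to $\Psi$ and the functions $a^i\cdot x$. We obtain $M(n+1)+1$ nonzero points $z^j$ with the following property.

(A) *If any such $\Psi$ vanishes at all those $z^j$ where it is defined, then it vanishes on a nonempty open set.*

Next let $\Theta$ be the manifold of $M$-tuples of pairwise independent unit vectors. Apply Lemma 11 to

$$\prod_i(a^i\cdot u)\prod_{i<l}\big[(a^i\cdot y)(a^l\cdot u)-(a^l\cdot y)(a^i\cdot u)\big],$$

which is a nonzero polynomial in $(y,u)\in\mathbb R^{2n}$. We obtain $M(n-1)+1$ lines $y^j+\mathbb Ru^j$ with the following property.

(B) *For any pairwise independent $a^1,\dots,a^M$, one of these lines crosses the hyperplanes $a^i\cdot x=0$ at $M$ distinct points.*

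Together with the lines $\mathbb Rz^j$, this makes $2Mn+2=4mn+2$ lines.

Let $F$ be a difference of two members of $\mathcal R_m$ which vanishes on all these lines. Combining terms, and adding zero terms if necessary, write $F(x)=\sum_{i=1}^Mg_i(a^i\cdot x)$ with pairwise independent unit vectors $a^i$. Fix $\epsilon\in\{0,1\}$ and put $F_i(\tau)=g_i(e^\tau)+(-1)^\epsilon g_i(-e^\tau)$. For each $z^j$ lying on none of the hyperplanes, the vanishing of $F$ on $\mathbb Rz^j$ gives

$$\sum_{i=1}^M\operatorname{sgn}(a^i\cdot z^j)^\epsilon\,T_{\log|a^i\cdot z^j|}F_i=0.$$

Suppose that the matrix of symbols of this system has a null vector $c$ at $s$, with $c_i\ne0$. By (A), the corresponding $\Psi$ vanishes on an open set. For each $l\ne i$, differentiate once in a direction orthogonal to $a^l$ but not to $a^i$. Only the $i$th term survives, and we find that $s(s-1)\cdots(s-M+2)=0$.

Lemma 3 thus applies with $S=\{0,\dots,M-2\}$. Using both values of $\epsilon$, we obtain polynomials $p_{ik}^\pm$ such that

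$$g_i(\pm t)=\sum_{k=0}^{M-2}p_{ik}^\pm(\log t)\,t^k,\qquad t>0.\tag{4.1}$$

In particular, each $g_i$ is real analytic away from $0$.

Now take the line given by (B). Near the point where it crosses $a^i\cdot x=0$, all the other terms of $F$ are analytic along the line, and $F$ vanishes on it. Hence $g_i$ is analytic at $0$ too. By (4.1), for large $K$,

$$\prod_{k=0}^{M-2}\Big(t\frac d{dt}-k\Big)^Kg_i=0\qquad(t>0).$$

So the Taylor coefficients of $g_i$ at $0$ of order greater than $M-2$ vanish. Being analytic on $\mathbb R$, $g_i$ is a polynomial.

Thus $F$ is a polynomial, and each of its homogeneous parts $\sum_ic_i(a^i\cdot x)^k$ vanishes at every $z^j$. By (A), with $s=k$ and $\epsilon\equiv k\pmod2$, each part vanishes on an open set. Therefore $F=0$. ∎

For fixed $n$, the order $m$ in Theorem 10 is correct. Indeed, with fewer than $m$ lines, the proof of Proposition 9(i) produces a member of $\mathcal R_m$ which vanishes on them and which, by Proposition 1, is not zero. In high dimensions the factor $n$ is also needed.

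**PROPOSITION 12.** *Let $K$ be a positive integer, $m\le n^K$, and $d=\max\{5,K+1\}$. If $N$ lines determine every member of $\mathcal R_m$, then $N\ge mn/(d+1)!$.*

*Proof.* The theorem of Alexander and Hirschowitz [1] implies that, for $d\ge5$, the differential of the map $(a^1,\dots,a^m)\mapsto\sum_i(a^i\cdot x)^d$ has generic rank $\min\{mn,\binom{n+d-1}{d}\}$. This number is at least $mn/d!$, because $\binom{n+d-1}{d}\ge n^d/d!$. So $\mathcal R_m$ contains a manifold of polynomials of degree $d$ whose dimension is at least $mn/d!$. Restriction to the lines maps this manifold continuously and injectively into $\mathbb R^{N(d+1)}$. Hence $N(d+1)\ge mn/d!$. ∎
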